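\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\head}[1]{\vspace{3mm}\noindent{#1}}
\newcommand{\done}{\hfill$\Box$}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bf On regression and classification with nonignorable missing responses and no instrument, for almost every Gaussian baseline}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
This paper studies regression and classification when the response is observed with probability $1/(1+e^{g(x)}\varphi(y))$, where the baseline $g$ and the tilt $\varphi$ are unknown. Every tilt fits the observed data equally well, so existing estimators rely on an instrument, a follow-up sample or a parametric model. We show that none of these is needed for almost every baseline. Let $Y$ be bounded, let $X$ have a density on a cube, and let $\varphi$ lie in a known class that is bounded away from zero and infinity and has polylogarithmic entropy, such as $e^{\gamma y}$ with bounded $\gamma$. We construct one randomized estimator that is strongly consistent for every such distribution, every such tilt and almost every $g$. Here ``almost every'' refers to any stationary Gaussian field of Mat\'ern type with noninteger smoothness $s$, added to a smoother trend. The estimator knows neither the covariance nor the trend, and the regression function need only be measurable. If the density is bounded away from zero and infinity, a suitably tuned version is within $n^{-c}$ of the complete-data histogram estimator with high probability, uniformly over all conditional laws of $Y$; the exponent $c>0$ depends on a bound for $|g|$. If, in addition, the labels are binary and nondegenerate, the trend is Lipschitz, and the regression function is $\beta$-H\"older with known $\beta\le s\le 1/2$, then a second estimator attains the complete-data minimax rate $n^{-\beta/(2\beta+d)}$ in probability, and the usual fast classification rates under a margin condition.
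\end{abstract}

\noindent{\bf MSC2020 subject classifications:} Primary 62G08; secondary 62D10, 62H30

\head{\bf Keywords and phrases:} Regression, nonignorable nonresponse, identifiability, universal consistency, Gaussian field, classification, margin condition.

\section{Introduction}

Responses are missing not at random (NMAR) when the chance of observing them depends on their own values. This paper asks how much of the distribution-free theory of regression and classification survives under such a mechanism.

Let $(X,Y)$ take values in $[0,1]^d\times[-1,1]$, let $\mu$ be the law of $X$, and put $m(x)=E(Y|X=x)$. With a complete iid sample, local averaging estimators of $m$ are consistent for every distribution; see Stone (1977) and Devroye and Krzy\.zak (1989). Now suppose that $Y$ is recorded only when an indicator $\Delta$ equals one, where
\begin{equation}\label{model}
P(\Delta=1\,|\,X=x,Y=y)=\frac{1}{1+e^{g(x)}\varphi^*(y)}.
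\end{equation}
We call $g$ the {\it baseline} and $\varphi^*$ the {\it tilt}. The data are $n$ iid copies of $(X,\Delta,\Delta Y)$. A constant tilt means that responses are missing at random, and $\varphi^*(y)=e^{\gamma^*y}$ is the model of Kim and Yu (2011).

The difficulty is that every tilt can be combined with some baseline and some distribution of $(X,Y)$ to reproduce the law of the data exactly. The tilt is therefore either treated as a sensitivity parameter (Scharfstein et al (1999)) or recovered from extra information. Kim and Yu (2011) use a follow-up sample, and Miao et al (2016) use parametric outcome models. Most other work uses an instrument, that is, a covariate which predicts $Y$ but does not enter (\ref{model}); see D'Haultf\oe uille (2010), Shao and Wang (2016), Breunig et al (2018) and Li et al (2023).

Mojirsheibani et al (2022) set a more ambitious goal. They select the tilt from a cover of a given class, and aim for consistency under every distribution of $(X,Y)$ without external data. The example in Section 2.2 shows that there is no fixed baseline for which this is possible. Our main result is that it is possible {\it for every distribution and almost every baseline}. Throughout, the tilt belongs to a known class with polylogarithmic entropy. The baseline is one draw of a Mat\'ern-type Gaussian field with noninteger smoothness $s$, plus a smoother trend. Our contributions are as follows.

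\head{(i)} One estimator is strongly consistent for every distribution under which $X$ has a density, every tilt in the class, and almost every baseline (Theorem \ref{T1}). All covariates may enter $g$. The Gaussian component may be arbitrarily small and may have any finite number of derivatives.

\head{(ii)} If the density of $X$ is bounded away from zero and infinity, the loss caused by the missing responses is polynomially small, uniformly over all conditional laws of $Y$ (Theorem \ref{T2}). The tuning depends on the smoothness of the baseline, and the exponent on its size.

\head{(iii)} In semi-supervised classification with NMAR labels, the plug-in rule is strongly Bayes consistent under the conditions of (i). Under the conditions of (ii), with nondegenerate binary labels, a Lipschitz trend and a $\beta$-H\"older $m$ with known $\beta\le s\le1/2$, the rates for fully labeled samples are attained (Theorem \ref{T3}).

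\vspace{3mm}
The idea that independently generated mechanisms can reveal confounding appears in Janzing and Sch\"olkopf (2018), for high-dimensional linear models. Prior independence of the outcome law and the missingness mechanism is part of Rubin's (1976) notion of ignorability, and Linero (2021) showed that it is very informative in nonparametric models with data missing at random. The closest work in method is Datta and Stein (2025). They estimate a linear regression slope between two confounded random fields from local differences of suitable order, and we use local differences too. They need the exposure to be less than $d/2$ derivatives smoother than the confounder. Theorems \ref{T1} and \ref{T2} need no relation between the smoothness of $g$ and that of $m$. The reason is a property of the logistic link. If a false tilt passes our test at two different levels of the baseline, three detailed-balance relations must hold, and these violate Kolmogorov's cycle criterion (Kelly (1979, Sec.~1.5)).

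Section 2 presents the estimator and the main results. Section 3 treats classification. All proofs are in Section 4.

\section{Main results}

\subsection{The assumptions and the estimator}

Let $B\ge1$ be a constant. We write $\F_\varepsilon\subset\F$ for a smallest $\varepsilon$-cover of a class $\F$ in the supremum norm.

\head{\bf Assumption (A).} The tilt $\varphi^*$ belongs to a known class $\F$ of Borel functions $\varphi:[-1,1]\to[1/B,B]$, and $\log|\F_\varepsilon|\le B\log^B(e/\varepsilon)$ for $0<\varepsilon\le1$.

\head{\bf Assumption (B).} $g=g_0+W$. Here $W$ is a continuous, centered, stationary Gaussian field on $\mathbb{R}^d$ whose spectral density $\varrho$ satisfies
\[
B^{-1}\le \varrho(\omega)(1+|\omega|)^{2s+d}\le B
\]
for a noninteger $s>0$. The trend $g_0$ is nonrandom and its H\"older norm of some order $s'>s$ is at most $B$. The law of $g$ is denoted by $\Pi$.

\head{\bf Assumption (C).} $X$ has a density with values in $[1/B,B]$ on $[0,1]^d$.

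\vspace{3mm}
For large $B$, Assumption (A) holds for the {\it exponential class} $\{e^{\gamma y}:|\gamma|\le\log B\}$, for all tilts on a finite label set with values in $[1/B,B]$, and for infinite-dimensional classes of uniformly analytic tilts. Assumption (B) covers every Mat\'ern covariance with noninteger smoothness. Assumption (C) is used only for rates.

The distribution of $(X,Y)$ and the tilt are fixed first. Then $g$ is drawn once, and the data are iid given $g$. This is the identifying assumption: the outcome law is not adapted to the fluctuations $W$. It may be related to the trend in any way.

To describe the estimator, write $q[u]=\int u\,dq$. Let $q$ be a measure on $[-1,1]$ with $0<q[1]<1$, which plays the role of $P(\Delta=1,Y\in\cdot\,|X=x)$. The baseline, outcome law and regression value implied by $q$ and a tilt $\varphi$ are
\begin{equation}\label{implied}
g_\varphi(q)=\log\frac{1-q[1]}{q[\varphi]},\qquad P_\varphi(q)=\big(1+e^{g_\varphi(q)}\varphi\big)q,\qquad
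m_\varphi(q)=q[y]+(1-q[1])\frac{q[y\varphi]}{q[\varphi]}.
\end{equation}
These are the identities used by Kim and Yu (2011) and Mojirsheibani et al (2022). Note that $P_\varphi(q)$ is a probability measure with mean $m_\varphi(q)$. The flow
\[
T^\varphi_tq=\frac{P_\varphi(q)}{1+e^{g_\varphi(q)+t}\varphi},\qquad t\in\mathbb{R},
\]
adds $t$ to $g_\varphi$ and leaves $P_\varphi$ unchanged. A {\it frame} is a triple $\lambda=(\psi,\varphi,t)\in\F\times\F\times[-1,1]$. For frames $\lambda,\lambda'$ put
\[
g_\lambda=g_\varphi\circ T_t^\psi,\qquad T^\lambda_u=T^\psi_{-t}\circ T^\varphi_u\circ T^\psi_t,\qquad
J_{\lambda\lambda'}(q)=\frac{d}{du}\,g_{\lambda'}(T_u^\lambda q)\Big|_{u=0}.
\]
Then $J_{\lambda\lambda}=1$. When $t=0$ these objects do not depend on $\psi$, and we denote the frame by $\varphi$.

For an array of measures ${\bf q}=(q_{il}:i\in I,\ 0\le l\le j)$, define
\begin{equation}\label{crit}
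\zeta_i^\lambda=\sum_{l=0}^j(-1)^l\binom jl g_\lambda(q_{il}),\qquad
S(\varphi;{\bf q})=\sup_{\lambda,w}\frac{\big|\sum_{i\in I}w(q_{i0})\,\zeta_i^\varphi\{\zeta_i^\lambda-J_{\varphi\lambda}(q_{i0})\zeta_i^\varphi\}\big|}{\sum_{i\in I}\{(\zeta_i^\varphi)^2+(\zeta_i^\lambda)^2\}}.
\end{equation}
The supremum is over all frames $\lambda$ and all products $w=J_{\lambda_1\lambda_2}J_{\lambda_3\lambda_4}$. We set $0/0=0$ throughout. For the true tilt, $\zeta_i^\varphi$ will be a small innovation of the Gaussian field. The expression in braces removes its effect on $\zeta_i^\lambda$, so the terms of the numerator should cancel.

The estimator depends on an integer $N$ and a lag $h>0$. Let ${\bf e}$ be the first coordinate vector.

\head{\it Step 1.} Partition $[0,1]^d$ into cubic cells of side $1/\lceil n^{1/(2d)}\rceil$. Let $A(x)$ be the cell containing $x$ and put
\[
\widehat q_x[u]=\frac{\sum_{i:X_i\in A(x)}\Delta_iu(Y_i)}{\#\{i:X_i\in A(x)\}}.
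\]
A cell is {\it usable} if it contains at least $n^{1/4}$ of the $X_i$. Let $\X_j$ be the set of $x$ for which $x,x+h{\bf e},\dots,x+jh{\bf e}$ all lie in usable cells.

\head{\it Step 2.} Draw auxiliary {\it sites} $x_1,\dots,x_N$ independently and uniformly from $[0,1]^d$. Put $I_j=\{i:x_i\in\X_j\}$ and $\widehat q_{il}=\widehat q_{x_i+lh{\bf e}}$. Let $\widehat k$ be the least $j\ge1$ for which the array $(\widehat q_{il}:i\in I_j,\ l\le j)$ satisfies
\[
\inf_{\varphi\in\F}\ \frac1{|I_j|}\sum_{i\in I_j}(\zeta_i^\varphi)^2\ \ge\ Nh^{2j}.
\]

\head{\it Step 3.} A {\it slab} is the product of a dyadic subinterval of $[0,1]$ of length at least $1/N$ with $[0,1]^{d-1}$. A {\it block} is a set $\{i\in I_{\widehat k}:x_i\in D\}$, with $D$ a slab, that has at least $\sqrt N$ elements. With $\widehat{\bf q}_I=(\widehat q_{il}:i\in I,\ l\le\widehat k)$, define
\begin{equation}\label{est}
\widehat\varphi_n\in\operatorname*{argmin}_{\varphi\in\F_{1/n}}\ \max_{\text{blocks }I}S(\varphi;\widehat{\bf q}_I),\qquad \widehat m_n(x)=m_{\widehat\varphi_n}(\widehat q_x).
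\end{equation}
If some step is undefined, $\widehat\varphi_n$ is a fixed member of $\F$. For the exponential class we write $\widehat\varphi_n(y)=e^{\widehat\gamma_ny}$.

\subsection{Consistency and a uniform bound}

\begin{thm}\label{T1}
Use $N=\lceil\exp\{(\log n)^{1/4}\}\rceil$ and $h=\exp\{-(\log n)^{1/2}\}$ at sample size $n$, and let $n'$ be the largest power of two not exceeding $n$. Suppose that Assumptions (A) and (B) hold, and let $(X,Y)$ have any distribution on $[0,1]^d\times[-1,1]$ under which $X$ has a density. Then, for $\Pi$-almost every $g$ and all $1\le p<\infty$,
\[
\int|\widehat m_{n'}(x)-m(x)|^p\,\mu(dx)\longrightarrow0\qquad\text{almost surely.}
\]
If $\F$ is the exponential class and $E\Var(Y|X)>0$, then also $\widehat\gamma_{n'}\to\gamma^*$ almost surely.
\end{thm}

The estimator in Theorem \ref{T1} depends only on $\F$ and $d$, so the same estimator serves every $\Pi$ in Assumption (B).

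No uniform rate for $m$ is possible in this generality, even with complete data. The additional error caused by the missing responses does have one. Let $m_n^\circ(x)$ be the average of all the $Y_i$, observed or not, with $X_i\in A(x)$.

\begin{thm}\label{T2}
Suppose that Assumptions (A)--(C) hold. There is $\kappa_0=\kappa_0(d,s,s')>0$ with the following property. Let $0<\kappa\le\kappa_0$, $h=n^{-\kappa}$ and $N=\lfloor h^{-\kappa}\rfloor$. For every $M>0$ there are $c>0$ and $n_0$, depending only on $(M,B,d,s,s',\kappa)$, such that for $n\ge n_0$,
\[
P\Big\{\sup_{[0,1]^d}|g|\le M,\ \int|\widehat m_n(x)-m_n^\circ(x)|^2\mu(dx)>n^{-c}\Big\}\le n^{-c}.
\]
For the exponential class, the same bound holds with $(\widehat\gamma_n-\gamma^*)^2\,E\Var(Y|X)$ in place of the integral.
\end{thm}

\begin{rem}
The probability in Theorem \ref{T2} is over $g$, the data and the sites. Since $\sup|g|$ is tight, the integral tends to zero in probability uniformly over all conditional laws of $Y$ and all tilts in $\F$. Our exponent $c$ is not explicit, and we make no claim that (\ref{est}) is efficient to compute.
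\end{rem}

\head{\bf An Example.} The null set in Theorem \ref{T1} has to depend on the distribution. Fix any $g$. Let $P$ put masses $1/(1+e)$ and $e/(1+e)$ on $1$ and $-1$, so that $P[e^y]=1$. In the first model, $Y$ has law $P$ independently of $X$, and the tilt is $1$. In the second, the tilt is $e^y$, the baseline is again $g$, and the law of $Y$ given $X=x$ is
\[
\frac{1+e^{g(x)+y}}{1+e^{g(x)}}\,P(dy).
\]
Both models give $P(\Delta=1,Y\in dy\,|X=x)=P(dy)/(1+e^{g(x)})$. Their regression functions differ by $2(e-1)/\{(e+1)(1+e^{-g(x)})\}$. Hence no estimator is consistent for both, even if $g$ is known. This does not conflict with Theorem \ref{T1}, because the second outcome law is built from $g$.

With $g\equiv0$ and $X$ uniform on a square, both models satisfy Assumptions (A)--(G) of Mojirsheibani et al (2022), whose excluded covariate need not be related to $Y$. Their Theorem 2 and Corollary 1 therefore require a further hypothesis. We do not use those results.

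\section{Applications to classification with missing labels}

Let $Y\in\{0,1\}$. For an estimator $\widehat m$, let $\mathcal{E}(\widehat m)$ be the conditional misclassification error of the rule $1\{\widehat m>1/2\}$ given the data, minus the Bayes error. Then
\begin{equation}\label{excess}
\mathcal{E}(\widehat m)=\int|2m-1|\,\big|1\{\widehat m>1/2\}-1\{m>1/2\}\big|\,d\mu\ \le\ 2\int|\widehat m-m|\,d\mu,
\end{equation}
which gives the following.

\begin{cor}
Under the conditions of Theorem \ref{T1}, for $\Pi$-almost every $g$, $\mathcal{E}(\widehat m_{n'})\to0$ almost surely.
\end{cor}

For sharp rates we need two more conditions.

\head{\bf Assumption (D).} $Y\in\{0,1\}$, $\F$ is the exponential class, $E\Var(Y|X)\ge1/B$, and $|m(x)-m(x')|\le B|x-x'|^\beta$. Moreover $0<\beta\le s\le1/2$, and the trend is Lipschitz ($s'=1$).

\head{\bf Assumption (E).} {\it [Margin condition.]} For some $\alpha\ge0$ and all $t>0$, $P\{0<|m(X)-1/2|\le t\}\le Bt^\alpha$.

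\vspace{3mm}
Under Assumption (D), $m$ may be as rough as $g$ or rougher, so the two cannot be separated by their smoothness.

Put $\sigma_n=n^{-\beta/(2\beta+d)}$. Choose negative powers of two $r\asymp\sigma_n^{1/\beta}$ and $\widetilde h\asymp\sigma_n^{1/s}$ with $2r\le\widetilde h\le1/2$. Partition $[0,1]^d$ into cubes of side $r$, and let $\widehat q^{\,1}_A,\widehat q^{\,2}_A$ be the averages of Step 1 on the cube $A$, computed from the two halves of the sample. Cut the first coordinate into intervals of length $\widetilde h$, and pair each cube $A$ lying over an odd-numbered interval with $A'=A+\widetilde h{\bf e}$. Write $\nabla v=v_A-v_{A'}$, and let $\langle\cdot\rangle$ denote the average over pairs. With $m_\gamma,g_\gamma$ given by (\ref{implied}) for $\varphi=e^{\gamma y}$, define
\[
U(\gamma)=\big\langle\nabla m_\gamma(\widehat q^{\,1})\,\nabla g_\gamma(\widehat q^{\,2})\big\rangle,\qquad
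\widetilde\gamma_n\in\operatorname*{argmin}_{|\gamma-\widehat\gamma_n|\le1/\log n}|U(\gamma)|,
\]
where $\widehat\gamma_n$ is the estimator of Theorem \ref{T2}. Finally, put $\widetilde m_n(x)=m_{\widetilde\gamma_n}(\widehat q^{\,1}_A)$ for $x\in A$.

\begin{thm}\label{T3}
Suppose that Assumptions (A)--(D) hold.

\vspace{1mm}\noindent{\bf(i)} Both $|\widetilde\gamma_n-\gamma^*|$ and $(\int|\widetilde m_n-m|^pd\mu)^{1/p}$, $1\le p<\infty$, are $O_P\big(n^{-\beta/(2\beta+d)}\big)$.

\vspace{1mm}\noindent{\bf(ii)} If Assumption (E) also holds, then $\mathcal{E}(\widetilde m_n)=O_P\big(n^{-\beta(1+\alpha)/(2\beta+d)}\big)$.

\vspace{1mm}\noindent The probability is over $g$, the data and the sites. The bounds are uniform over all models that satisfy the assumptions with the same constants.
\end{thm}

The regression rate in (i) is the minimax rate when no label is missing (Stone (1982)). The rate in (ii) is the one obtained by Audibert and Tsybakov (2007) for fully labeled samples.

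\section{Proofs of the main results}

We begin with several lemmas. Write $a=\varphi^*$ and $k=\lceil s\rceil$; we may assume that $s'\le k$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(M,B,d,s,s')$ and may change from line to line, and $n$ is large in terms of these quantities. For $b\in\F$ and a probability measure $P$, put
\[
\delta^2(b,P)=P\Big[\Big(\frac b{P[b]}-\frac a{P[a]}\Big)^2\Big].
\]
This is bounded, and Lipschitz in $b$. Let $\U$ be the class of functions $\Phi(y,\psi_1(y),\dots,\psi_4(y))$, where $\psi_j\in\F$ and $\Phi$ is $1$-Lipschitz and bounded by $1$. Put $\|q-q'\|_\U=\sup_{u\in\U}|q[u]-q'[u]|$.

\begin{lem}\label{Lreg}
Let $q[1]$ range over a fixed compact subinterval of $(0,1)$. Then $g_\lambda(q)$, $J_{\lambda\lambda'}(q)$ and $m_\varphi(q)$ are uniformly bounded, and uniformly Lipschitz in $q$ (for $\|\cdot\|_\U$) and in the frames. Also $\|T_t^\varphi q-q\|_\U\le|t|$, and $J_{\varphi\psi}(q)\ge c$ for all $\varphi,\psi\in\F$.
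\end{lem}

\head{PROOF OF LEMMA \ref{Lreg}.} Two frames involve four functions $\psi_1,\dots,\psi_4$. The quantities in question depend on $q$ and on these functions only through the image of $q$ under $y\mapsto(y,\psi_1(y),\dots,\psi_4(y))$. In the bounded Lipschitz norm, this image is a Lipschitz function of $q$ and of the $\psi_j$.

A map $T^\psi_t$ multiplies the image by a smooth function of one coordinate, which depends smoothly on $t$, $q[1]$ and $q[\psi]$. For $|t|\le1$ it keeps the mass in a compact subinterval of $(0,1)$, and it has bounded first and second derivatives in $t$ and the image measure. The maps $g_\psi$ and $m_\psi$ also have bounded first and second derivatives. The first claim follows by the chain rule.

Next, $\frac d{dt}T_t^\varphi q|_{t=0}=-\bar\varphi q$, where $\bar\varphi=e^{g_\varphi(q)}\varphi/(1+e^{g_\varphi(q)}\varphi)\in(0,1)$. This gives the second claim, and
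\[
J_{\varphi\psi}(q)=\frac{q[\bar\varphi]}{1-q[1]}+\frac{q[\bar\varphi\psi]}{q[\psi]}\ge c.\tag*{$\Box$}
\]

\begin{lem}\label{Lsub}
Let $\Omega\subset\mathbb{C}$ be a connected open set containing $[0,Z]$, and let $L\ge1$. There are $c,C>0$, depending only on $(\Omega,Z,L)$, with the following property. If $F$ is holomorphic on $\Omega$ and real on $[0,Z]$, with $|F|\le L$ and $|F(0)|+|F'(0)|\ge1/L$, then
\[
\Leb\{z\in[0,Z]:|F(z)|\le\eta\}\le C\eta^c\qquad\text{for all }\eta>0.
\]
\end{lem}

\head{PROOF OF LEMMA \ref{Lsub}.} By Montel's theorem these $F$ form a compact family, and none vanishes identically. Hence there is an integer $j_0$ such that $\max_{j\le j_0}|F^{(j)}(z)|>1/j_0$ for all $F$ and all $z\in[0,Z]$. By Cauchy's estimates, $[0,Z]$ splits into a bounded number of intervals, on each of which $|F^{(j)}|\ge1/(2j_0)$ for a single $j\le j_0$. If $j=0$, the interval contributes nothing for small $\eta$. If $j\ge1$, we use the standard fact that $|F^{(j)}|\ge\tau$ on an interval implies $\Leb\{|F|\le\eta\}\le C_j(\eta/\tau)^{1/j}$ there (Carbery et al (1999)).\done

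\vspace{3mm}
The next lemma shows that the cycle criterion fails.

\begin{lem}\label{Lcyc}
Let $P$ be a probability measure, $b\in\F$, $G_1>0$ and $G_2=e^\tau G_1$ with $|\tau|\le1$. Number the frames $a$, $b$, $(a,b,\tau)$ as $0,1,2$. At $q=P/(1+G_1a)$ put
\[
K(G_1,G_2)=J_{01}J_{12}J_{20}-J_{02}J_{21}J_{10}.
\]
For every $Z>0$ there are a complex neighborhood $\Omega$ of $[0,Z]$ and a constant $C$, depending only on $(B,Z)$, such that $K$ extends holomorphically to $\Omega^2$ and
\[
|K(G_1,G_2)|\le C|G_1-G_2|\,\delta^2(b,P).
\]
The linear part of $K$ at the origin is $(G_1-G_2)P[a]\,\delta^2(b,P)$. Also $|m_b(q)-P[y]|\le C\delta(b,P)$ for $G_1\le Z$.
\end{lem}

\head{PROOF OF LEMMA \ref{Lcyc}.} For $j=1,2$ define
\[
q_j=\frac P{1+G_ja},\quad u_j=G_jq_j[a],\quad H_j=\frac{u_j}{q_j[b]},\quad R_j=\frac{1+H_jb}{1+G_ja},\quad
\bar a_j=\frac{G_ja}{1+G_ja},\quad\bar b_j=\frac{H_jb}{1+H_jb}.
\]
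Then $P_b(q_j)=R_jP$ and $u_j=1-q_j[1]=P[\bar a_j]=P[R_j\bar b_j]$. The values of $g_\lambda(q)$ in the three frames are $\Gamma_0=\log G_1$ and $\Gamma_j=\log H_j$. Put
\[
e_j=\frac{\bar b_j}{P[\bar b_j]}-\frac{\bar a_j}{P[\bar a_j]},\qquad
f_j=\frac{R_j-1}{u_j}=\frac1{1+G_ja}\Big(\frac b{q_j[b]}-\frac a{q_j[a]}\Big).
\]
Let $q$, and with it $(P,G_1)$, move along one of the three flows, with $\tau$ fixed. Differentiating $P[R_j]=1$ gives
\begin{equation}\label{diff}
u_j\dot\Gamma_j=P[R_j\bar a_j]\,\dot\Gamma_0-\dot P[R_j].
\end{equation}
Along flow $0$ we have $\dot P=0$ and $\dot\Gamma_0=1$, so $J_{0j}=P[R_j\bar a_j]/u_j=q_j[R_ja]/q_j[a]$.

Along flow $l\in\{1,2\}$, the measure $R_lP$ is fixed and $\dot\Gamma_l=1$. Hence $\dot P=-(\bar b_l-\bar a_l\dot\Gamma_0)P$. Since $\dot P[1]=0$,
\[
J_{l0}=P[\bar b_l]/u_l=q_l[b/R_l]/q_l[b],\qquad\dot P=-J_{l0}u_le_lP.
\]
Inserting this in (\ref{diff}) and using $P[e_l]=0$ gives $J_{lj}=J_{l0}(J_{0j}+u_lP[e_lf_j])$. Therefore
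\begin{equation}\label{K}
K=J_{10}J_{20}\big\{J_{01}u_1P[e_1f_2]-J_{02}u_2P[e_2f_1]\big\}.
\end{equation}

Multiplying $b$ by a constant changes no factor of (\ref{K}). So assume that $P[b]=P[a]$, in which case $P[(b-a)^2]=P[a]^2\delta^2(b,P)$. After cancelling $G_j$ and $H_j$ in $e_j$, the only denominators are $1+G_ja$, $q_j[a]$, $q_j[b]$, $1+H_jb$ and $P[b/(1+H_jb)]$. They are bounded away from zero for $G_j\in[0,Z]$. Taken in this order, they have bounded derivatives, and so stay away from zero, on a convex complex neighborhood that depends only on $(B,Z)$.

Thus all factors of (\ref{K}) are holomorphic and bounded there. Moreover $|H_j-G_j|\le CP[|b-a|]$, so
\[
|e_j|+|f_j|\le C\big(|b-a|+P[|b-a|]\big),
\]
and $|K|\le C\delta^2(b,P)$. By (\ref{K}), $K$ vanishes when $G_1=G_2$. Cauchy's estimate on a smaller neighborhood gives the stated bound.

At the origin, $J_{0j}=J_{j0}=1$, $e_j=f_j=b/P[b]-a/P[a]$ and $u_j=G_jP[a]+O(G_j^2)$. This gives the linear part. Finally, $m_b(q)-P[y]=u_1P[yf_1]$.\done

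\vspace{3mm}
It follows that a false tilt can pass the test for only a small set of intercepts.

\begin{lem}\label{Lshift}
For $i\in I$ and $0\le l\le k$, let $P_{il}$ be probability measures and $g_{il}$ real numbers. Put
\[
{\bf q}^t=\Big(\frac{P_{il}}{1+e^{g_{il}+t}a}\Big)_{i,l},\qquad\zeta_i=\sum_{l=0}^k(-1)^l\binom klg_{il}.
\]
Suppose that $b\in\F$ satisfies $\sum\zeta_i^2\delta^2(b,P_{i0})\ge\rho\sum\zeta_i^2>0$. Let $E\subset\mathbb{R}$ be a Borel set such that, for each $t\in E$,
\begin{equation}\label{pass}
\max_{i,l}|g_{il}+t|\le M,\quad S(a;{\bf q}^t)\le\varepsilon,\quad S(\varphi;{\bf q}^t)\le\varepsilon\ \text{ for some }\varphi\in\F\text{ with }\|\varphi-b\|_\infty\le\varepsilon.
\end{equation}
Then $\Leb(E)\le C(\varepsilon/\rho)^c$.
\end{lem}

\head{PROOF OF LEMMA \ref{Lshift}.} We may assume that $0\in E$, so $|g_{il}|\le M$ and $E\subset[-2M,2M]$. Since $\rho\le C$, we may also assume that $\varepsilon$ is small.

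Take $t,t+\tau\in E$ with $0<|\tau|\le1$, and let $b_1,b_2$ be the corresponding tilts in (\ref{pass}). Number the frames $a$, $b_1$, $(a,b_2,\tau)$ as $0,1,2$. Compute the vectors $\zeta^j$ and $J_{jl}$, indexed by $i\in I$, on the array ${\bf q}^t$. Thus $\zeta^0=\zeta$. Because ${\bf q}^{t+\tau}=T^a_\tau{\bf q}^t$, the frames $a$, $(a,b_1,-\tau)$, $b_2$ give exactly the same vectors on ${\bf q}^{t+\tau}$. Hence (\ref{pass}) implies, for all $j,l\in\{0,1,2\}$ and every product $w$ of two of the $J$'s,
\[
\Big|\sum_iw\big\{\zeta^j\zeta^l-J_{jl}(\zeta^j)^2\big\}\Big|\le\varepsilon\big(\|\zeta^j\|^2+\|\zeta^l\|^2\big),
\]
where $\|\cdot\|$ is the Euclidean norm. Exchanging $j$ and $l$ and subtracting gives the balance relation
\begin{equation}\label{bal}
\Big|\sum_iw\big\{J_{jl}(\zeta^j)^2-J_{lj}(\zeta^l)^2\big\}\Big|\le2\varepsilon\big(\|\zeta^j\|^2+\|\zeta^l\|^2\big).
\end{equation}
By Lemma \ref{Lreg}, $J_{10}\ge c$ on the first array and $J_{20}\ge c$ on the second. So (\ref{bal}) with $j=0$ and $w=1$ yields $\|\zeta^l\|\le C\|\zeta\|$.

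Now apply (\ref{bal}) with $(j,l,w)$ equal to $(0,1,J_{12}J_{20})$, $(1,2,J_{10}J_{20})$ and $(2,0,J_{21}J_{10})$, and add the three sums. The terms in $\zeta^1$ and $\zeta^2$ cancel. Replacing $b_1,b_2$ by $b$ changes each $J$ by at most $C\varepsilon$. We obtain
\[
\Big|\sum_i\zeta_i^2K_i\big(e^{g_{i0}+t},e^{g_{i0}+t+\tau}\big)\Big|\le C\varepsilon\|\zeta\|^2,
\]
where $K_i$ is the function of Lemma \ref{Lcyc} for $P_{i0}$. By that lemma,
\[
F_\tau(z)=\frac{\sum_i\zeta_i^2K_i(ze^{g_{i0}},ze^{g_{i0}+\tau})}{\tau\sum_i\zeta_i^2\delta^2(b,P_{i0})}
\]
is holomorphic and bounded by $C$ on a fixed neighborhood of $[0,e^{2M}]$, and $|F_\tau'(0)|\ge c$. We have shown that $|F_\tau(e^t)|\le C\varepsilon/(|\tau|\rho)$ whenever $t,t+\tau\in E$. By Lemma \ref{Lsub},
\begin{equation}\label{inter}
\Leb\big(E\cap(E-\tau)\big)\le C\{\varepsilon/(|\tau|\rho)\}^c,\qquad0<|\tau|\le1.
\end{equation}

Let $E'$ be the part of $E$ in a unit interval, and $v=\Leb(E')$. Then $\int_{-1}^1\Leb(E'\cap(E'-\tau))\,d\tau=v^2$, and $|\tau|<v/4$ contributes at most $v^2/2$. Hence (\ref{inter}) gives $v^2\le C\{\varepsilon/(v\rho)\}^c$. Solve for $v$ and sum over a bounded number of unit intervals.\done

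\vspace{3mm}
We turn to the Gaussian field. By Fourier inversion, the Cauchy--Schwarz inequality and the lower bound on $\varrho$,
\begin{equation}\label{CM}
\Big(\int v\,d\nu\Big)^2\le C\|v\|^2_{H^{s+d/2}}\Var\Big(\int W\,d\nu\Big)
\end{equation}
for every smooth compactly supported $v$ and every finite signed measure $\nu$. Here $H^t$ is the Sobolev space on $\mathbb{R}^d$. In the next three lemmas we assume (A), (B) and
\begin{equation}\label{tune}
\exp\{(\log n)^{1/4}\}\le N\le h^{-\kappa_0},\qquad h\ge n^{-\kappa_0},
\end{equation}
where $\kappa_0=\kappa_0(d,s,s')$ is sufficiently small. Put $\zeta_i=\sum_{l=0}^k(-1)^l\binom klg(x_i+lh{\bf e})$. We call the values $g(x_i+lh{\bf e})$, $1\le l\le k$, the {\it anchors}. Since $s<k$, the variance of $\zeta_i$ given the sites is
\[
\sigma^2=\int|1-e^{{\rm i}h\omega_1}|^{2k}\varrho(\omega)\,d\omega\asymp h^{2s}.
\]

\begin{lem}\label{LTV}
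The joint law of the sites, the anchors and $(\zeta_i)$ is within total variation distance $C/N$ of the law obtained by replacing the $\zeta_i$ with iid $\mathcal{N}(0,\sigma^2)$ variables that are independent of the sites and anchors.
\end{lem}

\head{PROOF OF LEMMA \ref{LTV}.} Fix $0<\theta<\min(s'-s,\,s-k+1)$; then $\theta<1/2$ and $s+\theta<k$. Given the sites, $|E\zeta_i|\le Ch^{s+\theta}$.

The anchors are an invertible linear function of the variables $V_{ij}$, $0\le j<k$, where $V_{ij}$ is $h^{-j}$ times the $j$th forward difference of $g$ at $x_i+h{\bf e}$, with step $h{\bf e}$. Since $|1-e^{{\rm i}h\omega_1}|^k\le C(h|\omega|)^{s+\theta}$ and $s+\theta+j<2s$,
\[
|\operatorname{Cov}(\zeta_i,V_{i'j})|\le Ch^{s+\theta}\int|\omega|^{s+\theta+j}\varrho(\omega)\,d\omega\le Ch^{s+\theta}.
\]
For $i\ne i'$, Plancherel's theorem bounds the mean over the sites of $\operatorname{Cov}(\zeta_i,\zeta_{i'})^2$ by
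\[
C\int(h|\omega|)^{4s+2\theta}\varrho(\omega)^2d\omega\le Ch^{4s+2\theta}.
\]
So, outside a set of sites of probability $C/N^2$, all correlations between distinct $\zeta_i$ are at most $N^2h^\theta$ in absolute value, and the sites are at least $N^{-4}$ apart.

Fix such sites. For each $(i,j)$, multiply the Newton polynomial $\prod_{l=1}^j\{(x-x_i)\cdot{\bf e}-lh\}/j!$ by a smooth cutoff around $x_i$ at scale $N^{-4}$. The functional $V_{ij}$ takes the value $1$ on this function, and all the other $V_{i'j'}$ take the value $0$. Its $H^{s+d/2}$ norm is bounded by a power of $N$. By (\ref{CM}), the smallest eigenvalue of the covariance matrix of $V$ is at least a negative power of $N$.

Standardize $(V,\zeta)$ by its mean and covariance under the product law. Under the true law, its mean and covariance are then within $N^{C_1}h^\theta$ of zero and the identity, in the Euclidean and Frobenius norms, where $C_1=C_1(d,s)$. This is at most $1/N$ for small $\kappa_0$. The Gaussian relative entropy formula and Pinsker's inequality finish the proof.\done

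\vspace{3mm}
Let $\bar P_x$ be the law of $Y$ given $X\in A(x)$. Put $\bar m_n(x)=\bar P_x[y]$ and $q_x=\bar P_x/(1+e^{g(x)}a)$. The measure $\bar P_x$ is not random, and $g_a(q_x)=g(x)$. Working with $\bar P_x$ is what removes the need for regularity of the outcome law.

\begin{lem}\label{Lemp}
There is $\vartheta=\vartheta(d,s)\in(0,1)$ such that, given the cell counts and with probability at least $1-1/n$, both $\|\widehat q_x-q_x\|_\U$ and $|m_n^\circ(x)-\bar m_n(x)|$ are at most $n^{-\vartheta}$ for all $x$ in usable cells.
\end{lem}

\head{PROOF OF LEMMA \ref{Lemp}.} The counts are independent of $g$. The H\"older norm of $g$ of order $\min(s,1)/2$ on the cube has Gaussian tails, so it is at most $\log n$ with probability at least $1-1/(2n)$. The oscillation of $g$ on every cell is then bounded by a negative power of $n$. The conditional mean of $\widehat q_x$ is within this oscillation of $q_x$.

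By Assumption (A) and the entropy bound for Lipschitz functions (van der Vaart and Wellner (1996, Theorem 2.7.1)), $\U$ has an $\eta$-cover of size $\exp(C\eta^{-5})$. Take $\eta=n^{-1/40}$. In a usable cell, Hoeffding's inequality bounds the probability of a deviation $\eta$ for one function by $2\exp(-n^{1/5}/2)$. Take a union bound over the cover and the cells. The same argument applies to $m_n^\circ$.\done

\begin{lem}\label{Lmain}
For every distribution of $(X,Y)$ on $[0,1]^d\times[-1,1]$,
\[
P\Big\{\sup_{[0,1]^d}|g|\le M,\ \int_{\X_k}\big\{\delta^2(\widehat\varphi_n,\bar P_x)+|\widehat m_n(x)-\bar m_n(x)|^2\big\}dx>N^{-c}\Big\}\le\frac CN.
\]
\end{lem}

\head{PROOF OF LEMMA \ref{Lmain}.} Condition on the cell counts, so that the sets $\X_j$ are fixed. We work on $\{\sup|g|\le M\}$ and on the event of Lemma \ref{Lemp}. By Lemmas \ref{Lreg} and \ref{Lcyc},
\[
|\widehat m_n(x)-\bar m_n(x)|\le Cn^{-\vartheta}+C\delta(\widehat\varphi_n,\bar P_x),\qquad x\in\X_k,
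\]
so it suffices to bound the integral of $\delta^2$. We may assume that $\Leb(\X_k)\ge N^{-1/4}$. By the choice of $\kappa_0$, we have $\sigma\le1/N$ and $n^{-\vartheta}\le h^k\le\sigma/N$.

In this proof, blocks are defined with $k$ in place of $\widehat k$; there are at most $2N$ of them. Put ${\bf q}_I=(q_{x_i+lh{\bf e}}:i\in I,\ l\le k)$ and $\varepsilon=N^{-1/10}$. Vectors $\zeta^\lambda$ and their norms refer to ${\bf q}_I$, so that $\zeta^a=\zeta$.

We use the following stability property. The ratio in (\ref{crit}) has the form $|v^\top Qv|/\|v\|^2$, where $v=(\zeta^\varphi,\zeta^\lambda)$ and $Q$ consists of one bounded $2\times2$ matrix for each $i$. Suppose that $\|v\|\ge c\sigma|I|^{1/2}$. By Lemma \ref{Lreg}, moving the measures, $\varphi$ and the frames by at most $n^{-\vartheta}$ then changes the ratio by at most $Cn^{-\vartheta}/\sigma\le C/N$.

\head{\it Step 1: the true tilt passes.} By Lemma \ref{LTV}, in this step we may take the $\zeta_i$ to be iid $\mathcal{N}(0,\sigma^2)$ and independent of the sites and anchors. Gaussian tail bounds and Bernstein's inequality show that the following hold with probability at least $1-1/N$:

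\begin{itemize}
\item[(a)] $\max_i|\zeta_i|\le\sigma\log N$, and $\sigma^2|I|/2\le\|\zeta\|^2\le2\sigma^2|I|$ for every block $I$.
\item[(b)] For every slab $D$ and every $b\in\F_\varepsilon$, the averages
\[
\frac1N\sum_{i=1}^N1\{x_i\in D\cap\X_k\}\quad\text{and}\quad\frac1N\sum_{i=1}^N1\{x_i\in D\cap\X_k\}\,\delta^2(b,\bar P_{x_i})\frac{\zeta_i^2}{\sigma^2}
\]
are within $N^{-1/3}$ of $\Leb(D\cap\X_k)$ and $\int_{D\cap\X_k}\delta^2(b,\bar P_x)dx$, respectively.
\end{itemize}

The number $g(x_i)-\zeta_i$ is a linear combination of anchors. Hence $q_i^\circ=T^a_{-\zeta_i}q_{x_i}$ depends only on the sites and anchors. So does the number $A_i^\lambda$ obtained from $\zeta_i^\lambda$ by replacing $q_{x_i}$ with $q_i^\circ$. Lemma \ref{Lreg} gives
\[
\zeta_i^\lambda=A_i^\lambda+J_{a\lambda}(q_{x_i})\zeta_i+O(\zeta_i^2),\qquad w(q_{x_i})=w(q_i^\circ)+O(|\zeta_i|).
\]
Therefore $\|A^\lambda\|\le\|\zeta^\lambda\|+C\|\zeta\|$, and the numerator in (\ref{crit}) for $\varphi=a$ is at most
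\[
\Big|\sum_{i\in I}w(q_i^\circ)A_i^\lambda\zeta_i\Big|+C\max_i|\zeta_i|\,\big(\|A^\lambda\|\,\|\zeta\|+\|\zeta\|^2\big).
\]
Condition on the sites and anchors, with the anchors of $I_k$ bounded by $M$. The sum is then centered normal with variance at most $C\sigma^2\|A^\lambda\|^2$. It exceeds $N^{1/8}\sigma\|A^\lambda\|$ in absolute value with probability at most $2\exp(-cN^{1/4})$.

The five frames that define $(\lambda,w)$ have a $1/n$-net whose log-cardinality is bounded by a power of $\log n$. By (\ref{tune}), a union bound over this net and the blocks costs at most $1/N$. By (a), $\sigma\le2N^{-1/4}\|\zeta\|$. So the ratio is at most $CN^{-1/8}$ on the net, and by stability
\begin{equation}\label{true}
S(a;{\bf q}_I)\le CN^{-1/8}\qquad\text{for every block }I.
\end{equation}
From now on we use the true law. Under it, (a), (b) and (\ref{true}) hold on $\{\sup|g|\le M\}$, apart from an event of probability $C/N$.

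\head{\it Step 2: the selected tilt passes.} Take $\lambda=\varphi$ and $w=1$ in (\ref{true}). Since $J_{a\varphi}\ge c$,
\[
c\|\zeta\|^2\le\|\zeta\|\,\|\zeta^\varphi\|+CN^{-1/8}\big(\|\zeta\|^2+\|\zeta^\varphi\|^2\big).
\]
Consequently
\begin{equation}\label{low}
\|\zeta^\varphi\|\ge c\sigma|I|^{1/2}\qquad\text{for all }\varphi\in\F\text{ and all blocks }I.
\end{equation}
By (b), $I_k$ is a block. So (\ref{low}) and Lemmas \ref{Lreg} and \ref{Lemp} show that $j=k$ satisfies the inequality defining $\widehat k$. For $j<k$ we have $j<s$, and the $j$th differences of $g$ have second moments at most $Ch^{2j}$. By Markov's inequality, the choice $\varphi=a$ then violates that inequality, except with probability $C/N$. Thus $\widehat k=k$.

By (\ref{low}), stability applies to every $\varphi\in\F$. Comparing $\widehat\varphi_n$ with the member of $\F_{1/n}$ closest to $a$, we get
\begin{equation}\label{sel}
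\max_IS(\widehat\varphi_n;{\bf q}_I)\le\max_IS(a;{\bf q}_I)+C/N\le\varepsilon.
\end{equation}

\head{\it Step 3: false tilts do not pass.} Let $\ell$ be a power of two with $N^{c_1}/2<\ell\le N^{c_1}$, where $c_1\le1/40$ is chosen below. Consider the $\ell$ slabs of width $1/\ell$. Call such a slab $D$ {\it heavy} for $b\in\F_\varepsilon$ if
\[
\int_{D\cap\X_k}\delta^2(b,\bar P_x)\,dx\ge N^{-1/20}.
\]
This property is not random. By (a) and (b), the set $I(D)=\{i\in I_k:x_i\in D\}$ of a heavy slab is a block, and
\begin{equation}\label{heavy}
\sum_{I(D)}\zeta_i^2\delta^2(b,\bar P_{x_i})\ge\tfrac14N^{-1/20}\sum_{I(D)}\zeta_i^2>0.
\end{equation}

Suppose that $b$ has at least $2\sqrt\ell$ heavy slabs. Choose at least $\sqrt\ell$ of them, no two adjacent. For each chosen $D$, take a smooth compactly supported $v_D$ that equals $1$ within distance $1/(3\ell)$ of $D$, and $0$ within that distance of the other chosen slabs. Its $H^{s+d/2}$ norm can be bounded by a power of $\ell$. By (\ref{CM}), there is $C_2=C_2(d,s)$ such that the covariance kernel of $W$ minus $\ell^{-2C_2}\sum_Dv_D(x)v_D(x')$ is positive semidefinite. Given the sites, we may therefore represent $W$ at the points $x_i+lh{\bf e}$ as
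\[
W=W'+\sum_D\xi_Dv_D,
\]
where the $\xi_D$ are iid $\mathcal{N}(0,\ell^{-2C_2})$ and independent of the Gaussian vector $W'$.

Condition on the sites and $W'$. Since $kh\le1/(3\ell)$, the array ${\bf q}_{I(D)}$ has the form ${\bf q}^t$ of Lemma \ref{Lshift} with $t=\xi_D$, and (\ref{heavy}) does not involve $\xi_D$. Let $\mathcal{A}_D$ be the event that (\ref{heavy}) holds and that this array satisfies (\ref{pass}) with some $\varphi\in\F_{1/n}$. These events are conditionally independent. By Lemma \ref{Lshift}, each has conditional probability at most $C\ell^{C_2}N^{-c}$, which is at most $1/2$ if $c_1$ is small enough. They all occur with probability at most $2^{-\sqrt\ell}$.

On the event of Steps 1 and 2, $\|\widehat\varphi_n-b\|_\infty\le\varepsilon$ forces all the $\mathcal{A}_D$ to occur, by (\ref{sel}). Also $|\F_\varepsilon|2^{-\sqrt\ell}\le1/N$. Hence, outside an event of probability $C/N$, the member $b$ of $\F_\varepsilon$ closest to $\widehat\varphi_n$ has fewer than $2\sqrt\ell$ heavy slabs. Then
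\[
\int_{\X_k}\delta^2(\widehat\varphi_n,\bar P_x)\,dx\le C\varepsilon+C\ell^{-1/2}+\ell N^{-1/20}\le N^{-c}.\tag*{$\Box$}
\]

\head{PROOF OF THEOREM \ref{T1}.} Condition (\ref{tune}) holds for large $n$, whatever the value of $\kappa_0$. Let $n$ run through the powers of two, so that $\sum_n1/N<\infty$. Apply Lemma \ref{Lmain} and the Borel--Cantelli lemma for each integer $M$. The integral in that lemma tends to zero almost surely, under the joint law of $g$, the data and the sites. Its integrand is bounded and $\mu$ has a density, so the same is true with $\mu(dx)$ in place of $dx$.

We next show that $\mu(\X_k)\to1$. Let $V_n$ be the union of the cells with $\mu(A)\ge n^{-2/3}$. By Chernoff's bound, almost surely all these cells are usable for large $n$. There are at most $2^d\sqrt n$ cells, so $\mu(V_n)\to1$. If $V$ is the set where the density is positive, it follows that $\Leb(V\setminus V_n)\to0$. For $0\le l\le k$, continuity of translation in $L_1$ gives
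\[
\Leb\{x\in V:x+lh{\bf e}\notin V_n\}\le\Leb\big(V\setminus(V-lh{\bf e})\big)+\Leb(V\setminus V_n)\to0.
\]
Hence $\mu(\X_k)\to1$ almost surely.

Thus $\int|\widehat m_n-\bar m_n|^2d\mu\to0$ and $\int\delta^2(\widehat\varphi_n,\bar P_x)\mu(dx)\to0$. Also $\bar m_n\to m$ in $L_2(\mu)$, because cell averaging is a contraction and converges uniformly on continuous functions. Boundedness extends the convergence to every $p$.

For the exponential class, the logarithm is Lipschitz on $[B^{-2},B^2]$, so $\delta^2(e^{\gamma y},P)\ge c(\gamma-\gamma^*)^2\Var_P(Y)$. Therefore
\begin{equation}\label{gam}
\int\delta^2(\widehat\varphi_n,\bar P_x)\,\mu(dx)\ge c(\widehat\gamma_n-\gamma^*)^2E\Var(Y|X),
\end{equation}
and $\widehat\gamma_n\to\gamma^*$. By Fubini's theorem, these limits hold almost surely for $\Pi$-almost every $g$.\done

\head{PROOF OF THEOREM \ref{T2}.} Condition (\ref{tune}) holds for large $n$. By Assumption (C), every cell has expected count at least $c\sqrt n$, so all cells are usable with probability at least $1-1/n$. In that case $\mu(\X_k)\ge1-Bkh$. The theorem follows from Lemmas \ref{Lemp} and \ref{Lmain} and from (\ref{gam}).\done

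\head{PROOF OF THEOREM \ref{T3}.} Write $\sigma=\sigma_n$. Since $\sup|g|=O_P(1)$, we may restrict attention to $\sup|g|\le M$. With probability tending to one, each half of the sample has at least $cnr^d\asymp\sigma^{-2}$ points in every cube.

Let $m_A,g_A$ be the $\mu$-averages of $m,g$ over $A$. Let $q_A\in\mathbb{R}^2$ be the observed measure that corresponds to label probability $m_A$, baseline $g_A$ and tilt $e^{\gamma^*y}$. Put
\[
t_m^2=\langle(\nabla m)^2\rangle,\qquad t_g^2=\langle(\nabla g)^2\rangle,\qquad T=t_m+\sigma.
\]
Here $t_m$ is not random, and $t_g=O_P(\widetilde h^s)=O_P(\sigma)$.

\head{\it Step 1: expansions.} Write $\widehat q^{\,j}_A=q_A+b_A+\eta_A^j$. Given $g$ and the counts, the $\eta_A^j$ are independent and centered, and they are $O(\sigma)$ in every $L_p$. In the Taylor expansion of the bias $b_A$ around $(m_A,g_A)$, the linear terms average to zero. So $b_A$ is $O(r^{2\beta}+r^{2s})=O(\sigma^2)$ in every $L_p$. In particular, $\max_{A,j}|\widehat q^{\,j}_A-q_A|=o_P(1)$.

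For smooth functions $\Phi,\Psi$, a Taylor expansion around $q_A$ gives
\begin{equation}\label{expand}
\big\langle\nabla\Phi(\widehat q^{\,1})\nabla\Psi(\widehat q^{\,2})\big\rangle=\big\langle\nabla\Phi(q)\nabla\Psi(q)\big\rangle+O_P(T\sigma^2).
\end{equation}
Indeed, $|\nabla\Phi(q)|+|\nabla\Psi(q)|\le C(|\nabla m|+|\nabla g|)$. The biases and the quadratic remainders contribute $O_P(T\sigma^2)$ by the Cauchy--Schwarz inequality. The remaining error terms are conditionally centered and independent across pairs. They contribute $O_P(r^{d/2}T\sigma)$, and $r^{d/2}\le r^\beta\le C\sigma$.

Next we bound $\langle\nabla m\nabla g\rangle$. The trend contributes at most $Ct_m\widetilde h\le Ct_m\sigma^2$. The Gaussian part equals $\int vW\,dx$ for a nonrandom $v$ with $\|v\|_2\le Ct_m$. This $v$ has integral zero on each box of a partition into boxes of diameter $O(\widetilde h)$. Poincar\'e's inequality gives $\|v\|_{H^{-1}}\le C\widetilde ht_m$. Since $2s\le\min(1,s+d/2)$, interpolation bounds the standard deviation of $\int vW\,dx$ by
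\[
C\|v\|_{H^{-2s}}\le Ct_m\widetilde h^{2s}\le Ct_m\sigma^2.
\]
Let dots denote derivatives of $m_\gamma(q_A)$ and $g_\gamma(q_A)$ in $\gamma$ at $\gamma^*$. Then (\ref{expand}) gives
\begin{equation}\label{U}
U(\gamma^*)=O_P(T\sigma^2),\qquad U'(\gamma^*)=F+O_P(T\sigma^2),\qquad F=\langle\nabla\dot m\,\nabla g+\nabla m\,\nabla\dot g\rangle.
\end{equation}
Moreover $|U''(\gamma)|\le C\langle|\nabla\widehat q^{\,1}|\,|\nabla\widehat q^{\,2}|\rangle=O_P(T^2)$, uniformly for bounded $\gamma$.

\head{\it Step 2: the slope is not small.} We show that $T^2/|F|=O_P(1)$. With $\theta=e^{\gamma^*}$ and $G=e^g$, differentiation of (\ref{implied}) gives $\dot g=-\chi$ and $\dot m=u\chi(1-\chi)$, where
\[
\chi=\frac{\theta m(1+G)}{1-m+\theta m+\theta G},\qquad u=\frac{G(1-m)}{1+G}+\frac{\theta Gm}{1+\theta G}.
\]
Apply (\ref{CM}) with a function equal to $1$ on the cube. As in the proof of Lemma \ref{Lmain}, we may write $g_A=g_A'+\xi$, where $\xi$ is centered normal with a fixed positive variance and independent of $(g'_A)$. Both are $O_P(1)$, so we may restrict attention to $|g'_A|,|\xi|\le M$.

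Substitute $G_A=ze^{g'_A}$. Given $g'$, we have $F=F(e^\xi)$ for a function $F(z)$ that is holomorphic and bounded by $C(t_m^2+t_g^2)$ on a fixed neighborhood of $[0,e^M]$. At $G=0$,
\[
\dot m=0,\qquad\frac{\partial\chi}{\partial m}\ge c,\qquad\frac{\partial\dot m}{\partial G}=\frac{\theta m(1-m)}{1-m+\theta m}.
\]
With the pair weights $\pi=m_A(1-m_A)+m_{A'}(1-m_{A'})$, it follows that
\begin{equation}\label{F0}
|F(0)|\ge ct_m^2,\qquad F'(0)\ge c\langle\pi(\nabla g)^2\rangle-Ct_m(t_m+t_g).
\end{equation}
Assumptions (C) and (D) and Jensen's inequality give $\langle\pi\rangle\ge c$. Apply (\ref{CM}) to a bump of width $\widetilde h$ that equals $1$ on $A$ and $0$ on $A'$. Its norm is $O(\widetilde h^{-s})$, so the normal variable $\nabla g$ has variance at least $c\sigma^2$. Thus $P(|\nabla g|\le\eta\sigma)\le C\eta$ for each pair. By Markov's inequality, $\langle\pi(\nabla g)^2\rangle\ge c\eta^2\sigma^2$ with probability at least $1-C\eta$.

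The differences $\nabla g$ depend only on $g'$. Use the first bound in (\ref{F0}) when $t_m/\sigma$ exceeds a small constant, and the second otherwise. For every $\eta>0$ we find $L$ such that, for $g'$ in a set of probability at least $1-\eta$, the function $F(\cdot)/T^2$ satisfies the hypotheses of Lemma \ref{Lsub}. Since $e^\xi$ has a bounded density, that lemma gives $T^2/|F|=O_P(1)$.

\head{\it Step 3: conclusion.} By Theorem \ref{T2}, the window $|\gamma-\widehat\gamma_n|\le1/\log n$ contains $\gamma^*$ with probability tending to one. By Steps 1 and 2, $U'=F\{1+o_P(1)\}$ uniformly on this window. As $|U(\widetilde\gamma_n)|\le|U(\gamma^*)|$, (\ref{U}) gives
\[
|\widetilde\gamma_n-\gamma^*|=O_P(\sigma^2/T)=O_P(\sigma).
\]
For $x\in A$ we have $|\widetilde m_n(x)-m(x)|\le C(|\widetilde\gamma_n-\gamma^*|+|\eta_A^1|+|b_A|+\sigma)$. So there are events $\mathcal{G}_n$, of probability as close to one as we wish for large $n$, such that
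\[
\sup_xE\big[|\widetilde m_n(x)-m(x)|^p1_{\mathcal{G}_n}\big]=O(\sigma^p)\qquad\text{for every }p.
\]
This proves (i). For (ii), take $p>1+\alpha$. By (\ref{excess}) and Markov's inequality,
\[
E\big[\mathcal{E}(\widetilde m_n)1_{\mathcal{G}_n}\big]=O(1)\int_{m\ne1/2}|2m-1|\min\Big\{1,\frac{\sigma^p}{|m-1/2|^p}\Big\}d\mu .
\]
Split the integral at the levels $|m-1/2|=2^j\sigma$, $j\ge0$. By Assumption (E), it is of order $\sigma^{1+\alpha}\sum_j2^{j(1+\alpha-p)}=O(\sigma^{1+\alpha})$.\done

\vspace{8mm}\noindent{\bf References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. {\it Ann. Statist.} {\bf35} 608--633.
\item Breunig, C., Mammen, E., and Simoni, A. (2018). Nonparametric estimation in case of endogenous selection. {\it J. Econometrics} {\bf202} 268--285.
\item Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. {\it J. Amer. Math. Soc.} {\bf12} 981--1015.
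\item Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.
\item Devroye, L. and Krzy\.zak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. {\it J. Statist. Plann. Inference} {\bf23} 71--82.
\item D'Haultf\oe uille, X. (2010). A new instrumental method for dealing with endogenous selection. {\it J. Econometrics} {\bf154} 1--15.
\item Janzing, D. and Sch\"olkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. {\it J. Causal Inference} {\bf6}.
\item Kelly, F. P. (1979). {\it Reversibility and Stochastic Networks.} Wiley, Chichester.
\item Kim, J. K. and Yu, C. L. (2011). A semiparametric estimation of mean functionals with nonignorable missing data. {\it J. Amer. Statist. Assoc.} {\bf106} 157--165.
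\item Li, W., Miao, W., and Tchetgen Tchetgen, E. (2023). Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. {\it J. R. Stat. Soc. Ser. B} {\bf85} 913--935.
\item Linero, A. R. (2021). In nonparametric and high-dimensional models, Bayesian ignorability is an informative prior. arXiv:2111.05137.
\item Miao, W., Ding, P., and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. {\it J. Amer. Statist. Assoc.} {\bf111} 1673--1683.
\item Mojirsheibani, M., Pouliot, W., and Shakhbandaryan, A. (2022). On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.
\item Rubin, D. B. (1976). Inference and missing data. {\it Biometrika} {\bf63} 581--592.
\item Scharfstein, D. O., Rotnitzky, A., and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. {\it J. Amer. Statist. Assoc.} {\bf94} 1096--1120.
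\item Shao, J. and Wang, L. (2016). Semiparametric inverse propensity weighting for nonignorable missing data. {\it Biometrika} {\bf103} 175--187.
\item Stone, C. J. (1977). Consistent nonparametric regression. {\it Ann. Statist.} {\bf5} 595--620.
\item Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. {\it Ann. Statist.} {\bf10} 1040--1053.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes.} Springer, New York.
\end{list}

\end{document}
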